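# Domain Discrepancy with Learned Transforms: Sharp Limits on Tightening and Optimal Families

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational estimate of an $f$-divergence between two domains can be tightened by passing the critic's score through a learned monotone Lipschitz transform. We determine how much of this tightening a finite-dimensional family of transforms can deliver. Let the score lie in $[0,1]$, let $f$ be smooth with positive curvature at $1$, and suppose that some monotone $1$-Lipschitz transform attains a small value $\varepsilon$. Consider families of monotone $K$-Lipschitz transforms, $K\ge1$, that are closed under adding constants and have pseudo-dimension at most $d$, where $d\ge6$. The largest value that such a family can guarantee is of order
$$\varepsilon\cdot\min\Big\{1,\ dK\sqrt\varepsilon,\ \frac{d}{\log(1/\varepsilon)}\Big\}.$$
Thus every fixed family of this kind with bounded slope can be made to report $O(\varepsilon^{3/2})$ in place of $\varepsilon$, and we show that this persists under every choice of divergence. Piecewise-linear ramps attain the optimal order. In domain adaptation with a bounded loss, a ramp discrepancy $\delta$ bounds the discrepancy of every monotone $1$-Lipschitz transform by $O(\delta^{2/3})$, and no fixed family of this kind improves the exponent.

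## 1. Introduction

Guarantees for unsupervised domain adaptation (UDA) rest on a discrepancy between the source and target distributions. A common choice is a variational lower bound on an $f$-divergence, in which the disagreement $\ell(h,h')$ of two hypotheses serves as the critic (Acuna et al., 2021; Wang & Mao, 2024).

Such a bound rises when the critic is optimized over a family of transformations. Birrell et al. (2022) develop this principle and compare families through the curvature of the objective at the optimal critic. Cheng et al. (2026) bring it to UDA under the name Tighter-VR. Their theory admits every non-decreasing Lipschitz transform $\tau$. Their algorithm fits an affine, power, exponential or sigmoid $\tau$, and it selects the divergence from data.

These works show that a larger family gives a bound that is at least as tight. They do not determine how close a parametric family can come to the full class of admissible transforms, or whether selecting the divergence can make up the difference.

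We answer both questions up to constant factors. We measure a family by its pseudo-dimension, so our lower bounds cover splines and monotone neural networks as well as the four families above. Throughout, scores lie in $[0,1]$, families are closed under adding constants, and the benchmark uses a divergence that is smooth with positive curvature at $1$.

**Contributions.** (i) We find the worst-case fraction of a small discrepancy that the best family recovers, jointly in the dimension $d\ge6$ and the slope bound $K\ge1$ (Theorem 3.1). (ii) We prove a polynomial barrier that holds for all divergences simultaneously (Theorem 3.3), and a logarithmic barrier that holds without any slope bound (Theorem 3.4). (iii) We show that ramp families match both barriers (Theorem 3.5), and that for $K=1$ they also have the optimal additive error (Theorem 3.6). (iv) We derive the optimal exponent $2/3$ for making the UDA discrepancy uniform over transforms (Corollary 4.1). We also give a four-point shift that the families of Cheng et al. miss entirely (Proposition 4.2).

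## 2. The Tighter Representation and Transform Families

A *generator* is a convex function $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Its conjugate $f^*(v)=\sup_{t>0}\{tv-f(t)\}$ is non-decreasing. The function $\psi(v)=f^*(v)-v$ is convex, lower semicontinuous and non-negative.

Fix $h$ and $h'$, and let $P$ and $Q$ be the laws of the score $\ell(h(x),h'(x))\in[0,1]$ in the target and source domains. For a transform $\tau:[0,1]\to\mathbb R$, write $\Delta(\tau)=\mathbb E_P\tau-\mathbb E_Q\tau$ and
$$J_f(\tau)=\mathbb E_P\,\tau-\mathbb E_Q\,f^*(\tau)=\Delta(\tau)-\mathbb E_Q\,\psi(\tau).\tag{1}$$
The discrepancy $\mathcal D^{h,\mathcal H}_{f,\tau}$ of Cheng et al. is the supremum of (1) over $h'\in\mathcal H$.

**Regular generators.** We call $f$ *regular* if it is $C^2$ near $1$ and $f'(1)=0<f''(1)$. The condition $f'(1)=0$ is a normalization, because adding a multiple of $t-1$ to $f$ amounts to shifting $\tau$. For regular $f$ we have $\psi(0)=\psi'(0)=0$, and there are $v_0\in(0,1]$ and $\kappa_0,\kappa_1>0$ with
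$$\kappa_0\le\psi''\le\kappa_1\quad\text{on }[-v_0,v_0].\tag{2}$$
KL, Jensen–Shannon and all Cressie–Read divergences have regular generators. The positive constants $c,C,\varepsilon_0$ below depend only on $(v_0,\kappa_0,\kappa_1)$ and may change from line to line.

**Transform families.** For $K\in[1,\infty]$, let $\mathcal M_K$ be the set of non-decreasing $K$-Lipschitz functions on $[0,1]$. The case $K=\infty$ imposes monotonicity only. A *$(d,K)$-family* is a nonempty set $\mathcal T\subset\mathcal M_K$ that is closed under adding constants and has pseudo-dimension at most $d$. The last condition means that the sets $\{(z,y):\tau(z)\ge y\}$, $\tau\in\mathcal T$, have VC dimension at most $d$. We compare
$$D_{f,\mathcal T}(P\|Q)=\sup_{\tau\in\mathcal T}J_f(\tau)\qquad\text{with}\qquad D_f^\star(P\|Q)=\sup_{\tau\in\mathcal M_1}J_f(\tau).$$
For regular $f$ we have $0\le D_f^\star\le1$. An upper bound on $D_{f,\mathcal T}$ applies to every rule for fitting $\tau$ within $\mathcal T$. A benchmark with another Lipschitz constant $L$ reduces to ours, since $J_f(L\tau)=L\,J_{f/L}(\tau)$.

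## 3. Limits of the Tighter Representation

### 3.1. The Recoverable Fraction

The best guarantee available with dimension $d$ and slope $K$ is
$$\Omega_f(d,K,\varepsilon)=\sup_{(d,K)\text{-families }\mathcal T}\ \ \inf_{P,Q:\ D_f^\star(P\|Q)\ge\varepsilon}\ D_{f,\mathcal T}(P\|Q).$$
Put
$$\Gamma(d,K,\varepsilon)=\min\Big\{1,\ dK\sqrt\varepsilon,\ \frac d{\log(e/\varepsilon)}\Big\}.$$

**Theorem 3.1.** *Let $f$ be regular. For all integers $d\ge6$, all $K\in[1,\infty]$ and all $0<\varepsilon\le\varepsilon_0$,*
$$c\,\varepsilon\,\Gamma(d,K,\varepsilon)\ \le\ \Omega_f(d,K,\varepsilon)\ \le\ C\,\varepsilon\,\Gamma(d,K,\varepsilon).$$

*Remark 3.2 (Interpretation).* A constant fraction of the discrepancy can be guaranteed exactly when
$$d\gtrsim\frac1{K\sqrt\varepsilon}+\log\frac1\varepsilon .$$
Dimension and slope can be traded one for one until the dimension reaches order $\log(1/\varepsilon)$. Further steepening then gains nothing in order. Slope has its own cost, because the Lipschitz constant multiplies the ideal joint risk and the complexity terms in the bounds of Cheng et al. (2026, Theorems 3.2 and 3.6). The loss is greatest for small $\varepsilon$, which is the regime that alignment aims for.

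### 3.2. Lower Bounds on the Loss

**Theorem 3.3** (Polynomial barrier). *Let $\mathcal T$ be a $(d,K)$-family with $K<\infty$, and let $0<\varepsilon\le1$. There are finitely supported $P,Q$ with $3/4\le dP/dQ\le5/4$ such that*
$$D_{g,\mathcal T}(P\|Q)\le dK\varepsilon^{3/2}\quad\text{for every generator }g,$$
*while $c\,\varepsilon\le D_f^\star(P\|Q)\le\varepsilon$ for every regular $f$.*

The construction spreads the shift over about $\varepsilon^{-1/2}$ short intervals of scores. A transform is rewarded for rising on these intervals and penalized for rising elsewhere. We place the intervals so that no member of $\mathcal T$ earns more than $O(d)$ intervals' worth of reward. The generator $g$ need not be regular or normalized in any way.

**Theorem 3.4** (Logarithmic barrier). *Let $f$ be regular, let $\mathcal T$ be a $(d,\infty)$-family, and let $0<\varepsilon\le\varepsilon_0$. There are finitely supported $P,Q$ with $1/2\le dP/dQ\le3/2$ such that*
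$$D_f^\star(P\|Q)\ge c\,\varepsilon,\qquad D_{f,\mathcal T}(P\|Q)\le C\varepsilon\min\Big\{1,\frac d{\log(e/\varepsilon)}\Big\}.$$

### 3.3. Optimal Families

Let $\mathsf{Ramp}_{r,K}$ consist of the continuous functions in $\mathcal M_K$ that are affine on each of at most $r$ intervals with disjoint interiors and locally constant elsewhere. The locations of the intervals are learnable.

**Theorem 3.5.** *$\mathsf{Ramp}_{r,K}$ is a $(4r+2,K)$-family. Let $f$ be regular, let $P,Q$ be any laws on $[0,1]$, and suppose that $\varepsilon=D_f^\star(P\|Q)>0$. Then, for all $r\ge1$ and $K\in[1,\infty]$,*
$$D_{f,\mathsf{Ramp}_{r,K}}(P\|Q)\ge c\,\varepsilon\,\Gamma(r,K,\varepsilon),\tag{3}$$
$$\varepsilon-D_{f,\mathsf{Ramp}_{r,1}}(P\|Q)\le C\min\{\varepsilon,\sqrt\varepsilon/r\}.\tag{4}$$

Inequality (4) describes the approach to exactness once $r$ exceeds $\varepsilon^{-1/2}$. It is also optimal.

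**Theorem 3.6** (Additive barrier). *Let $f$ be regular, let $\mathcal T$ be a $(d,1)$-family, and let $0<\varepsilon\le1$. There are finitely supported $P,Q$ with $1/2\le dP/dQ\le3/2$ and $D_f^\star(P\|Q)\le\varepsilon$ such that*
$$D_f^\star(P\|Q)-D_{f,\mathcal T}(P\|Q)\ge c\min\{\varepsilon,\sqrt\varepsilon/d\}.$$

Appendix B contains the proofs.

## 4. Consequences for Adaptive Divergence Selection

The target-risk bound of Cheng et al. contains the term $\mathcal D^{h,\mathcal H}_{f,\tau}$ for the particular $\tau$ that transforms the risk. Controlling this term on a parametric family gives the following control over all admissible $\tau$.

**Corollary 4.1.** *(i) Let $f$ be regular and let $\ell$ take values in $[0,1]$. For any two domains, any $\mathcal H$ and any $h\in\mathcal H$, put $\delta=\sup_{\tau\in\mathsf{Ramp}_{r,1}}\mathcal D^{h,\mathcal H}_{f,\tau}$. Then*
$$\sup_{\tau\in\mathcal M_1}\mathcal D^{h,\mathcal H}_{f,\tau}\le C\big(\delta+(\delta/r)^{2/3}\big).$$

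*(ii) Let $\mathcal T$ be a $(d,K)$-family with $K<\infty$, and let $0<\delta\le1$. There is a UDA problem with absolute loss, $\mathcal H=\{h,h^*\}$, and labels given by $h^*$ in both domains, that has the following two properties. First, $\mathcal D^{h,\mathcal H}_{g,\tau}\le\delta$ for every generator $g$ and every $\tau\in\mathcal T$. Second, for every regular $f$, some $\tau\in\mathcal M_1$ satisfies*
$$\mathcal D^{h,\mathcal H}_{f,\tau}\ \ge\ \mathbb E_{\mathbb P_t}\,\tau(\ell(h,h^*))-\mathbb E_{\mathbb P_s}\,f^*\big(\tau(\ell(h,h^*))\big)\ \ge\ c\Big(\frac{\delta}{dK}\Big)^{2/3}.$$

Part (ii) holds for all generators at once. No rule for selecting the divergence can therefore improve the exponent $2/3$, even with full knowledge of both distributions.

For the families used by Cheng et al. the loss can be total. On $[0,1]$, each of their non-decreasing affine, power, exponential and sigmoid transforms is convex or concave.

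**Proposition 4.2.** *On the scores $0,\frac13,\frac23,1$, let $Q=\frac1{12}(2,4,4,2)$ and $P=\frac1{12}(3,2,6,1)$. Then $J_g(\tau)\le0$ for every generator $g$ and every non-decreasing $\tau$ that is convex or concave. For $f(t)=(t-1)^2/2$, a single ramp of slope $1$ has $J_f=1/72$.*

## 5. Other Related Work

**Variational representations.** The objective (1) comes from the Fenchel representation used by Nguyen et al. (2010). Optimizing over shifts gives the tighter form of Ruderman et al. (2012) and Agrawal & Horel (2021). Birrell et al. (2022) treat general families, including affine and power maps. Their Hessian comparison is local and concerns given families, whereas Theorem 3.1 optimizes over all families of a given dimension.

**Quantization.** The closest quantitative results are those of Bhatt et al. (2021) and Pensia et al. (2022). The latter show that a channel with $d$ outputs can preserve a fraction of order $\min\{1,d/\log(1/\varepsilon)\}$ of a squared Hellinger distance $\varepsilon$, and that this is tight. Our logarithmic regime is an analogue of that result, and we borrow the use of geometrically spaced levels. A lower bound for quantizers says nothing about injective transforms, which lose no information as channels. Theorem 3.4 covers such transforms. The polynomial regime comes from the slope constraint, which those works do not have.

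**Approximation and calibration.** Measuring an approximating family by its pseudo-dimension follows Maiorov & Ratsaby (1999), who study approximation in norm. Theorem 3.6 is in their spirit. Theorem 3.3 requires more than a large approximation error: every member of the family must capture only a vanishing share of the objective. The subsampling step in Theorem 3.5 is a form of Maurey's empirical method (Pisier, 1981). Błasiok et al. (2023) and Gopalan et al. (2025) study a similar objective, the gain from Lipschitz or monotone post-processing of a predictor, and relate it to calibration error.

## 6. Conclusion

For bounded scores and regular generators, we determined up to constants how far a finite-dimensional family of monotone transforms can tighten a small variational discrepancy. At fixed dimension and slope, the worst-case value is of order $\varepsilon^{3/2}$. Selecting the divergence does not raise this order, and ramps with learnable locations attain it.

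**Limitations.** The results concern what a transform adds to a given critic. An unrestricted critic needs no transform at all. The hard pairs have clustered scores and non-monotone density ratios, so milder shifts may be easier. We study the value of the objective and make no claim about optimization dynamics or benchmark accuracy.

## A. Technical Lemmas

**Lemma A.1** (Sauer, 1972). *Let $n\ge d\ge1$. A set system of VC dimension at most $d$ cuts out at most $(en/d)^d$ subsets from any set of at most $n$ points.*

**Lemma A.2** (Counting roundings). *Let $N,B,q,d$ be positive integers. Let $\mathcal U$ be a class of non-decreasing functions $\{0,\dots,N\}\to[0,B]$ of pseudo-dimension at most $d$. The number of distinct roundings $\tilde u=\lfloor qu\rfloor/q$, $u\in\mathcal U$, is at most*
$$6^{B+d}\big(q(1+N/d)\big)^d .$$

*Proof.* Split the domain into at most $d$ consecutive blocks, each with at most $1+N/d$ points. Let $o_j$ be the integer part of $u$ at the last point of block $j$, and put $o_0=0$. The sequence $(o_j)$ is non-decreasing and bounded by $B$, so there are at most $2^{B+d}$ possibilities for it.

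Fix one of them. On block $j$, the values of $u$ lie in $[o_{j-1},o_j+1)$. There $\tilde u$ is determined by comparing $u$ with the $q(o_j-o_{j-1}+1)$ multiples of $1/q$ in that interval. In total this involves at most $n=q(1+N/d)(B+d)$ point–threshold pairs. By Lemma A.1, the number of outcomes is at most
$$(en/d)^d\le e^{B+d}\big(q(1+N/d)\big)^d .$$
Since $2e<6$, the claim follows. ∎

Divide $[0,1]$ into the $N$ *slots* $[x_{i-1},x_i]$, where $x_i=i/N$. For a set $S$ of slots, write
$$\tau[S]=\sum_{i\in S}\big(\tau(x_i)-\tau(x_{i-1})\big).$$
We use the same notation for functions on $\{0,\dots,N\}$.

**Lemma A.3** (Hidden slots). *Let $\mathcal T$ be a $(d,K)$-family with $K<\infty$. Let $R\ge1200$ and $1\le k\le Rd$ be integers, and put $N=kR$. There is a set $S$ of $k$ slots such that*
$$\tau[S]-\tau[S^c]\le\frac{10\,dK}N\qquad\text{for all }\tau\in\mathcal T.$$

*Proof.* To each $\tau$ associate $u(i)=\frac NK(\tau(x_i)-\tau(0))$. Since $\tau-\tau(0)\in\mathcal T$, these functions have pseudo-dimension at most $d$. Their increments lie in $[0,1]$.

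Put $q=\lceil k/d\rceil\le R$ and $\tilde u=\lfloor qu\rfloor/q$. The increments of $\tilde u$ also lie in $[0,1]$, and they differ from those of $u$ by less than $1/q$. For any set $S$ of $k$ slots, therefore,
$$u[S]-u[S^c]=2u[S]-u(N)\le2\tilde u[S]-\tilde u(N)+2d.\tag{5}$$

Divide the slots into $k$ groups of size $R$. Form $S$ by drawing one slot uniformly from each group, independently. For $v\in[0,1]$ we have $R^v\le1+Rv$, so
$$\mathbb E\,R^{\tilde u[S]}\le\prod_{\text{groups }G}\big(1+\tilde u[G]\big)\le e^{\tilde u(N)}.$$
Let $B\ge1$ be the integer with $B-1\le u(N)<B$. The same inequalities hold for $\tilde u(N)$. Markov's inequality gives
$$\Pr\big\{2\tilde u[S]\ge\tilde u(N)+8d\big\}\le e^B\,R^{-(B-1)/2-4d}.$$
Since $1+N/d\le2R^2$, Lemma A.2 shows that at most $6^B(12R^3)^d$ roundings correspond to a given $B$. The probability that the event occurs for some $\tilde u$ is thus at most
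$$\sqrt R\,\Big(\frac{12}R\Big)^d\sum_{B\ge1}\Big(\frac{6e}{\sqrt R}\Big)^B\le12e\cdot\frac{12}R<1 .$$
Choose $S$ for which it occurs for none. Then (5) is at most $10d$ for every $\tau$. Multiplying by $K/N$ completes the proof. ∎

**Lemma A.4** (Shrinking). *Let $f$ be regular. Suppose that $|\tau|\le1$, $\Delta(\tau)\ge\eta>0$ and $\mathbb E_Q\tau^2\le A\eta$. Then $J_f(s\tau)\ge s\eta/2$ for $s=\min\{v_0,1/(\kappa_1A)\}$.*

*Proof.* By (2), $J_f(s\tau)\ge s\eta-\kappa_1s^2A\eta/2\ge s\eta/2$. ∎

## B. Proofs

### B.1. Proof of Theorem 3.3

We first describe a construction that is used again in B.4. Given $k$, $R$ and the set $S$ from Lemma A.3, define
$$\nu=2\sum_{i\in S}(\delta_{x_i}-\delta_{x_{i-1}})-(\delta_1-\delta_0),\qquad \gamma=\frac1{16k+8},$$
$$Q=\frac1{4k+2}\Big(2\sum_{i\in S}(\delta_{x_i}+\delta_{x_{i-1}})+\delta_0+\delta_1\Big).$$
Here $Q$ is a probability measure, $\nu$ has total mass zero, and $\gamma|\nu|\le Q/4$. Also $\frac1{24k}\le\gamma\le\frac1{16k}$, and
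$$\int\tau\,d\nu=\tau[S]-\tau[S^c].\tag{6}$$
Let $\sigma(z)$ be the length of the part of $[0,z]$ covered by the slots in $S$. Then $\sigma\in\mathcal M_1$ and $0\le\sigma\le1/R$. By (6),
$$\max_{\tau\in\mathcal M_1}\int\tau\,d\nu=\int\sigma\,d\nu=\frac1R.\tag{7}$$

Now take $k=R=\max\{1200,\lceil\varepsilon^{-1/2}\rceil\}$ and $P=Q+\gamma\nu$. The density ratio lies in $[3/4,5/4]$. Every generator satisfies $g^*(v)\ge v$, so for $\tau\in\mathcal T$,
$$J_g(\tau)\le\Delta(\tau)\le\gamma\,\frac{10\,dK}{R^2}\le\frac{dK}{R^3}\le dK\varepsilon^{3/2}.$$
In the same way, (7) gives $D_f^\star\le\gamma/R\le\varepsilon$.

Finally, $\Delta(\sigma)\ge1/(24R^2)$ and $\mathbb E_Q\sigma^2\le1/R^2$. Lemma A.4 with $A=24$ gives $D_f^\star\ge c/R^2$. Since $R\le1200\,\varepsilon^{-1/2}$, we obtain $D_f^\star\ge c\varepsilon$. ∎

### B.2. Proof of Theorem 3.4

**Construction.** Put
$$a=\sqrt{\varepsilon/\log(e/\varepsilon)},\qquad m=\lfloor\log_8(1/a)\rfloor,\qquad N=m2^m.$$
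Then $8^{-m-1}<a\le8^{-m}$. For small $\varepsilon$, the integer $m$ is large, $m\asymp\log(e/\varepsilon)$, and $ma^2\asymp\varepsilon$.

For $1\le j\le m$, block $j$ is the interval $[\frac{j-1}m,\frac jm]$, which contains $2^m$ slots. We will choose one slot $[y_j,y_j']$ in each block. Define
$$\nu_j=2(\delta_{y_j'}-\delta_{y_j})-(\delta_{j/m}-\delta_{(j-1)/m}),\qquad \mu_j=2(\delta_{y_j'}+\delta_{y_j})+\delta_{j/m}+\delta_{(j-1)/m},$$
$$Q=\frac1Z\sum_{j=1}^m4^{-j}\mu_j,\qquad P=Q+a\sum_{j=1}^m2^{-j}\nu_j,$$
where $Z=2(1-4^{-m})\in[\frac32,2]$. Since $|\nu_j|\le\mu_j$ and $a2^j\le\frac14$, we have $|P-Q|\le Q/2$.

**The benchmark.** Let $\sigma$ start at $0$, rise linearly by $a2^j$ across $[y_j,y_j']$ for each $j$, and be constant elsewhere. Since $a2^m\le4^{-m}\le1/N$, we have $\sigma\in\mathcal M_1$. Moreover $\Delta(\sigma)=ma^2$. On block $j$ we have $\sigma\le a2^{j+1}$, so $\mathbb E_Q\sigma^2\le16ma^2$. Lemma A.4 gives $D_f^\star\ge c\,ma^2\ge c\varepsilon$ for every choice of slots.

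**A blockwise bound.** Convexity and (2) give $\psi(v)\ge\frac12\kappa_0v_0\min\{v^2,|v|\}$ for all $v$. For $\tau\in\mathcal T$, let $b_j$ be its increase over block $j$, and let $t_j\le b_j$ be its increase over $[y_j,y_j']$. At one endpoint of block $j$ we have $|\tau|\ge b_j/2$, and $\mu_j$ charges both endpoints. Hence, for a constant $c_1>0$,
$$J_f(\tau)\le\sum_{j=1}^mT_j,\qquad T_j=a2^{-j}(2t_j-b_j)-c_14^{-j}\min\{b_j^2,b_j\}.$$
Note that $2t_j-b_j\le b_j$. If $b_j\le1$, maximizing a quadratic in $2^{-j}b_j$ gives
$$T_j\le a^2/(4c_1).\tag{8}$$
If $b_j>1$ and $m$ is large, then $T_j\le b_j4^{-j}(a2^j-c_1)\le-c_14^{-m}/2$. One such block makes the whole sum negative for large $m$, because $ma^2\le m\,64^{-m}$. We may therefore restrict attention to those $\tau$ with all $b_j\le1$. This subfamily does not depend on the chosen slots.

**Choosing the slots.** Put $q=8^{m+1}>1/a$. On the grid, round $\tau-\tau(0)\in[0,m]$ down to a multiple of $1/q$. Write $\tilde t_j$ and $\tilde b_j$ for the corresponding increases of the rounding. Since $1+N\le4^m$, Lemma A.2 bounds the number of roundings by
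$$6^{m+d}(8^{m+1}4^m)^d\le2^{14md}.$$

Call block $j$ a *hit* if $2\tilde t_j>\tilde b_j$. For a fixed rounding, at most one slot of block $j$ produces a hit. Choose the slots independently and uniformly. The probability that a fixed rounding has at least $16d$ hits is then at most $2^m\cdot2^{-16md}$. By the union bound, some choice leaves every rounding with fewer than $16d$ hits. Fix that choice.

A block that is not a hit has $2t_j-b_j\le3/q\le3a$, so $T_j\le3a^22^{-j}$. A hit satisfies (8). Consequently,
$$D_{f,\mathcal T}\le3a^2+\min\{16d,m\}\,\frac{a^2}{4c_1}\le C\varepsilon\min\Big\{1,\frac d{\log(e/\varepsilon)}\Big\}.\qquad∎$$

### B.3. Proof of Theorem 3.5

**Dimension.** The family is closed under adding constants. Suppose that it shatters $p$ point–threshold pairs. Their abscissae must be distinct. Take two members that realize the two alternating patterns. Their difference alternates strictly in sign at $p$ points, so it has at least $p-1$ affine pieces. It has at most $4r+1$ pieces, and so $p\le4r+2$.

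**Step 1: a maximizer with small second moments.** If $\tau\in\mathcal M_1$ has no zero, shift it toward zero until it has one. This preserves $\Delta(\tau)$ and does not increase $\psi(\tau)$. The members of $\mathcal M_1$ that have a zero form a compact set in the uniform norm, and $J_f$ is upper semicontinuous by Fatou's lemma. Hence there is a maximizer $\tau^\star$ that has a zero, and in particular $|\tau^\star|\le1$. We claim that
$$\mathbb E_Q(\tau^\star)^2+\mathbb E_P(\tau^\star)^2\le C\varepsilon.\tag{9}$$

Since $J_f(\tau^\star/2)\le\varepsilon$,
$$\mathbb E_Q\big[\psi(\tau^\star)-2\psi(\tau^\star/2)\big]=2J_f(\tau^\star/2)-J_f(\tau^\star)\le\varepsilon.$$
The function $\psi(v)-2\psi(v/2)$ is at least $\kappa_0v^2/4$ for $|v|\le v_0$. By convexity, it does not decrease as $v$ moves away from $0$ within the domain of $\psi$. It is therefore at least $\kappa_0v_0^2v^2/4$ for $|v|\le1$ in that domain. This proves the bound under $Q$.

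Write $\tau^\star_+$ and $\tau^\star_-$ for the positive and negative parts of $\tau^\star$. The function $\phi=\frac{v_0}2(\tau^\star_+)^2$ lies in $\mathcal M_1$ and takes values in $[0,v_0]$. From $J_f(\phi)\le\varepsilon$ we get
$$\mathbb E_P\phi\le\varepsilon+\mathbb E_Q\big[\phi+\kappa_1\phi^2/2\big]\le C\varepsilon.$$
The function $\tau^\star+\frac12(\tau^\star_-)^2$ also lies in $\mathcal M_1$. It lies pointwise between $\tau^\star$ and $0$, so its $\psi$-penalty is no larger than that of $\tau^\star$. Optimality of $\tau^\star$ then forces $\mathbb E_P(\tau^\star_-)^2\le\mathbb E_Q(\tau^\star_-)^2$. This proves (9).

**Step 2: approximation from below.** Put $\Lambda=\lceil\log_2\varepsilon^{-1/2}\rceil$. Cut the range of $\tau^\star$ at $0$ and at the points $\pm2^j\sqrt\varepsilon$, $0\le j\le\Lambda$. Call the resulting intervals *strata*. A stratum has index $0$ if it lies in $\pm[0,\sqrt\varepsilon]$, and index $j\ge1$ if it lies in $\pm[2^{j-1}\sqrt\varepsilon,2^j\sqrt\varepsilon]$. Every $v$ in a stratum of index $j$ satisfies
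$$v^2\le4^j\varepsilon\le4(v^2+\varepsilon).\tag{10}$$

Fix an integer $n\ge\varepsilon^{-1/2}$. Divide each stratum of index $j$ into $n_j=\lceil n2^{-j}\rceil$ equal *cells*. There are at most $4n+2(\Lambda+1)\le8n$ cells. By (10), a cell containing $v$ has length at most
$$\frac{4^j\sqrt\varepsilon}n\le\frac{4(v^2+\varepsilon)}{n\sqrt\varepsilon}.$$

For a cell $[y,y']$, let $z$ and $z'$ be the first points at which $\tau^\star$ equals $y$ and $y'$. The Lipschitz condition gives $z'-z\ge y'-y$. On $[z,z']$ define
$$\rho(x)=\max\{y,\ y'-(z'-x)\}.$$
After the last such interval, let $\rho$ equal the constant $\tau^\star(1)$. Thus $\rho$ has one ramp of slope $1$ for each cell. The Lipschitz condition also gives $\rho\le\tau^\star$, so
$$0\le\tau^\star-\rho\le\frac{4\big((\tau^\star)^2+\varepsilon\big)}{n\sqrt\varepsilon}.$$
Since $f^*$ is non-decreasing, (9) yields, for a constant $C_1\ge1$,
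$$J_f(\rho)\ge J_f(\tau^\star)-\mathbb E_P(\tau^\star-\rho)\ge\varepsilon-\frac{C_1\sqrt\varepsilon}n.\tag{11}$$

The zero transform shows that the left side of (4) is at most $\varepsilon$. If $r\ge8\lceil\varepsilon^{-1/2}\rceil$, then (11) with $n=\lfloor r/8\rfloor$ proves (4). Otherwise $\varepsilon\le16\sqrt\varepsilon/r$, and (4) again follows.

**Step 3: exchanging ramps for slope.** Take $n=\lceil2C_1\varepsilon^{-1/2}\rceil$, so that $\Delta(\rho)\ge J_f(\rho)\ge\varepsilon/2$. Write $\rho$ as a constant plus the sum of its ramps. The $n_j$ ramps of a stratum of index $j$ have equal height. Among them, keep the $n_j'=\max\{1,\lceil n_j/K\rceil\}$ ramps with the largest values of $\Delta$, and multiply each by $n_j/n_j'\le K$. Call the result $\rho'$.

The rising intervals have disjoint interiors, so $\rho'\in\mathcal M_K$. Since $\Delta$ is linear, $\Delta(\rho')\ge\Delta(\rho)\ge\varepsilon/2$. The total rise in each stratum is unchanged. Hence $\rho'$ has the same range as $\tau^\star$, and for every $x$ the values $\rho'(x)$ and $\tau^\star(x)$ lie in a common stratum. By (9) and (10), $\mathbb E_Q(\rho')^2\le C\varepsilon$.

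Lemma A.4 now gives $s\in(0,1]$ such that $\theta=s\rho'$ satisfies $J_f(\theta)\ge c\varepsilon$. The number of ramps of $\theta$ is
$$M\le\frac{8n}K+2(\Lambda+1)\le C\Big(\frac1{K\sqrt\varepsilon}+\log\frac e\varepsilon\Big).\tag{12}$$

**Step 4: subsampling.** If $r\ge M$, then $\theta$ itself proves (3). Suppose that $r<M$. Choose a zero $z_0$ of $\theta$, and write $\theta=\sum_{i=1}^M\theta_i$, where each $\theta_i$ is a ramp shifted to vanish at $z_0$. All the $\theta_i$ are non-positive to the left of $z_0$ and non-negative to its right.

Let $I$ be a uniformly random $r$-subset of $\{1,\dots,M\}$, and put $\theta_I=\sum_{i\in I}\theta_i\in\mathsf{Ramp}_{r,K}$. For each $x$ we can write $\theta_I(x)=\lambda\,\theta(x)$, where $\lambda\in[0,1]$ is random with mean $r/M$. Convexity and $\psi(0)=0$ give $\psi(\theta_I(x))\le\lambda\,\psi(\theta(x))$. Therefore
$$\mathbb E_I\,J_f(\theta_I)\ge\frac rM\,J_f(\theta)\ge\frac{c\,r\varepsilon}M.$$
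Together with (12), this proves (3). ∎

### B.4. Proof of Theorem 3.6

Put $d'=\max\{d,\lceil\varepsilon^{-1/2}\rceil\}$, so that $\mathcal T$ is a $(d',1)$-family. Use the construction of B.1 with dimension $d'$ and
$$k=20d',\qquad R=\big\lceil\max\{1200,\,1/v_0,\,4\kappa_1\}\,\varepsilon^{-1/2}\big\rceil.$$
Lemma A.3 and (6) give $\int\tau\,d\nu\le1/(2R)$ for all $\tau\in\mathcal T$.

By the intermediate value theorem, there is $b\in[0,1/R]$ such that $\tau_0=\sigma-b$ satisfies $\mathbb E_Q\psi'(\tau_0)=0$. Define
$$P=\big(1+\psi'(\tau_0)\big)Q+\gamma\nu .$$
Since $|\psi'(\tau_0)|\le\kappa_1/R\le1/4$, this is a probability measure with $1/2\le dP/dQ\le3/2$. For every $\tau$,
$$J_f(\tau)=\gamma\int\tau\,d\nu+\mathbb E_Q\big[\psi'(\tau_0)\,\tau-\psi(\tau)\big].$$
By convexity, the bracket is maximized pointwise at $\tau=\tau_0$. Let $V$ be its expectation there, and note that $V\le\kappa_1/R^2$. By (7), $\tau_0$ also maximizes the first term over $\mathcal M_1$. Hence
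$$D_f^\star=\frac\gamma R+V\le\frac1{320\,d'R}+\frac{\kappa_1}{R^2}\le\varepsilon,\qquad D_{f,\mathcal T}\le\frac\gamma{2R}+V.$$
The difference is at least $1/(960\,d'R)\ge c\min\{\varepsilon,\sqrt\varepsilon/d\}$. ∎

### B.5. Proof of Theorem 3.1

For the lower bound on $\Omega_f$, take $r=\lfloor(d-2)/4\rfloor\ge d/9$. Apply (3), and use that $\varepsilon\,\Gamma(r,K,\varepsilon)$ is non-decreasing in $\varepsilon$.

For the upper bound, fix a $(d,K)$-family. Apply Theorem 3.4, and also Theorem 3.3 if $K<\infty$, with $\varepsilon/c$ in place of $\varepsilon$. This is allowed after decreasing $\varepsilon_0$. Each resulting pair has $D_f^\star\ge\varepsilon$, and at least one of them has $D_{f,\mathcal T}\le C\varepsilon\,\Gamma(d,K,\varepsilon)$. ∎

### B.6. Proof of Corollary 4.1

(i) Fix $h'$, and let $\varepsilon$ be the value of $D_f^\star$ for its two score laws. We may assume that $\varepsilon>0$. Since $\sqrt\varepsilon\log(e/\varepsilon)\le2$, inequality (3) gives $\delta\ge c\min\{\varepsilon,r\varepsilon^{3/2}\}$. Solve for $\varepsilon$ and take the supremum over $h'$.

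(ii) Take $(\mathbb P_t,\mathbb P_s)=(P,Q)$ from Theorem 3.3 with $\varepsilon=(\delta/(dK))^{2/3}$. Let $\mathcal X=\mathcal Y=[0,1]$, $\ell(y,y')=|y-y'|$, $h\equiv0$ and $h^*(x)=x$. The critic $h'=h$ contributes $\tau(0)-g^*(\tau(0))\le0$. The critic $h'=h^*$ has score $x$ and contributes $J_g(\tau)$. Both properties now follow from Theorem 3.3. ∎

### B.7. Proof of Proposition 4.2

Let $b_1,b_2,b_3\ge0$ be the increases of $\tau$ over the three thirds of $[0,1]$. Then $\Delta(\tau)=(b_2-b_1-b_3)/12$. Convexity gives $b_2\le b_3$, and concavity gives $b_2\le b_1$. In either case $J_g(\tau)\le\Delta(\tau)\le0$.

For $f(t)=(t-1)^2/2$ we have $\psi(v)=v^2/2$ when $v\ge-1$. The ramp that rises from $-\frac16$ to $\frac16$ across $[\frac13,\frac23]$ has $J_f=\frac1{36}-\frac1{72}=\frac1{72}$. ∎
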